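# Linearization and Strong Stationarity for Impulse Control with Positive Fixed Cost and Other Strictly Feasible Concave Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study obstacle-type quasi-variational inequalities with a nondecreasing and concave obstacle map, at continuous solutions that lie above a strict subsolution. The obstacle map need not be differentiable, compact, contractive, or Sobolev-valued. We prove that the directional derivative of the maximal solution map exists at every point of the domain and is the unique bounded lower semicontinuous solution of an explicit linearized quasi-variational inequality. For the associated optimal control problems, we obtain a dual condition that is equivalent to Bouligand stationarity under arbitrary convex control constraints. For unconstrained distributed controls, we reduce this condition to a strong stationarity system. The results apply to the Laplace operator and the heat operator. In particular, they extend the theorems of Mignot and of Mignot and Puel to the elliptic impulse control problem of Bensoussan and Lions on Lipschitz domains, with a positive fixed cost and any nonnegative measurable variable cost. An example shows that the derivative of this problem need not solve the linearized equation in the almost everywhere sense, and that the solution map need not be locally Lipschitz with values in $H_0^1$.

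## 1. Introduction and summary of results

The impulse control problem of Bensoussan and Lions [4] leads to the quasi-variational inequality (QVI)

$$
y\in H_0^1(\Omega),\quad y\le\Theta(y),\qquad \langle-\Delta y-u,v-y\rangle\ge0\quad\forall v\in H_0^1(\Omega),\ v\le\Theta(y), \tag{1.1}
$$

where

$$
\Theta(y)(x):=\kappa+\operatorname*{ess\,inf}_{0\le\xi\in\mathbb R^d,\ x+\xi\in\Omega}\big(c_0(\xi)+y(x+\xi)\big). \tag{1.2}
$$

Here $\kappa>0$ is the fixed cost of an impulse, and the variable cost $c_0\colon\mathbb R^d\to[0,\infty)$ is measurable. Our goal is a first-order theory for optimization problems that have (1.1), or another concave QVI, as a constraint.

For the ordinary obstacle problem, such a theory rests on two theorems. Mignot [15] identified the directional derivative of the solution map as the unique solution of a linearized variational inequality. Mignot and Puel [16] derived the strong stationarity system, a system of multiplier conditions that is equivalent to the absence of first-order descent directions.

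For elliptic QVIs, versions of both theorems are known if the obstacle map is differentiable on the energy space and satisfies a smallness condition [1, 20]. C-stationarity for the control of extremal solutions is obtained in [2] under a local smallness condition. These results do not cover $\Theta$. The results for evolution problems in [8, 9, 11] concern constraint sets that do not depend on the solution.

Christof and Wachsmuth [12] observed that pointwise concavity can replace smallness. They proved that the maximal solution of a concave QVI, including (1.1), is directionally differentiable at bounded, uniformly positive loads. For (1.1), however, they could not conclude that the derivative solves the linearized equation. They describe it as the least element of a set of limits of approximate solutions, and the definition of this set still involves the perturbed nonlinear problems [12, Theorems 5.4 and 6.6]. Optimality conditions motivate their work but are not derived there.

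We prove the following.

- **(Linearization)** At a continuous solution that lies above a strict subsolution, the difference quotients converge at every point. Their limit is the unique bounded lower semicontinuous solution of a linearized QVI. (See Theorem 3.1. Proposition 3.4 extends this to some problems with a continuum of solutions.)

- **(Adjoint states and control constraints)** At such a solution, the superdifferential of the solution map is the solution set of an explicit adjoint system. This gives a dual condition that is equivalent to Bouligand stationarity for every convex set of admissible controls. (See Theorems 3.2 and 4.2.)

- **(Strong stationarity)** If the controls are ample and a maximum principle holds, then Bouligand stationarity is equivalent to a strong stationarity system. This covers unconstrained distributed controls of elliptic and parabolic QVIs. (See Theorem 4.4 and Corollary 5.3.)

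- **(Impulse control)** All of this applies to (1.1) on bounded Lipschitz domains in every dimension, for $\kappa>0$, every $c_0$, and loads in an open neighborhood of the nonnegative cone of $L^q(\Omega)$, where $2\le q<\infty$ and $q>d/2$. The usual sign condition on the multiplier becomes a family of inequalities indexed by sets that no optimal impulse enters and no forced impulse has to leave. (See Theorem 5.5.)

- **(Counterexample)** For (1.1) on a union of four intervals, with a Lipschitz cost and a bounded, uniformly positive load, the derivative can fail to solve the linearized equation of [12]. The difference quotients can also be unbounded in $H_0^1(\Omega)$. (See Proposition 5.7.)

The counterexample explains our choice of spaces. An impulse can carry information from a single point to a set of positive measure, so the derivative has to be treated as a function defined everywhere.

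We do not treat (1.1) with $\kappa=0$. For the semilinear version of (1.1) considered in [12], we prove only the necessity of strong stationarity, and only for $C^1$ nonlinearities (Corollary 5.6).

Several of our tools are taken from earlier work. The use of pointwise concavity comes from [11, 12]. Lemma 2.4 and the notion of fine support in Lemma 2.6 belong to Choquet theory for cones of potentials; see [7]. The iteration in Proposition 5.2 is that of Hanouzet and Joly [14]. Theorem 4.2 follows the pattern of optimality conditions for differences of convex functions [13]. Duality between impulse control and occupation measures appears in [17] for deterministic dynamics, and in Bertucci's work [6] for finitely many possible jumps.

### Outline of the paper

Section 2 introduces the setting and the tools from potential theory. Section 3 treats the linearized QVI and its adjoint. Section 4 derives the optimality conditions. Section 5 contains the applications and the counterexample.

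## 2. Preliminaries

### 2.1. Setting and standing assumptions

Let $X$ be a nonempty compact metric space. We write $\|\cdot\|$ for the supremum norm, $\mathrm{LSC}(X)$ for the bounded lower semicontinuous (lsc) functions, and $\mathcal M(X)$ for the finite signed Borel measures. Measures carry the weak-star topology, $\langle\rho,v\rangle:=\int v\,d\rho$, and $\delta_x$ is the Dirac measure. Unless stated otherwise, inequalities between functions hold at every point.

We use two elementary facts. The first is *Dini's lemma*: if an upward directed family of lsc functions on a compact space has an everywhere positive supremum, then one of its members is everywhere positive. The second is that the supremum or infimum of a correspondingly directed subset of $C(X)$ is the limit of a monotone sequence from that subset. It therefore commutes with integration.

**Assumption 2.1** (standing assumptions).

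1. $\mathcal P\subset C(X)$ is a closed convex cone of nonnegative functions. It contains $1$, separates points, and is stable under pointwise minima.
2. $\Phi$ assigns to each $v\in C(X)$ an lsc function $\Phi(v)\colon X\to(-\infty,\infty]$. For each $x$, the map $v\mapsto\Phi(v)(x)$ is nondecreasing and concave.

By concavity, each map $\Phi(\cdot)(x)$ is either identically $\infty$ or finite. In the second case it is locally bounded by monotonicity, and hence continuous.

Given $w\in C(X)$, we seek $y\in C(X)$ with

$$
y=\max\{v\in w-\mathcal P\mid v\le\Phi(y)\}, \tag{QVI}
$$

where $\max$ denotes the largest element. In the applications, $\mathcal P$ is the cone of nonnegative continuous supersolutions of a linear operator, and $w$ is the solution of the unconstrained equation. We define the set of subsolutions and its supremum by

$$
Z(w):=\{v\in w-\mathcal P\mid v\le\Phi(v)\},\qquad M(w):=\sup Z(w).
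$$

Each $Z(w)$ is stable under pointwise maxima, and the graph of $Z$ is convex. Thus $M$ is pointwise concave. Moreover, $M(w)\le w$.

**Definition 2.2** (regular solutions). A *strict subsolution* is a function $v_0\in w-\mathcal P$ with $v_0<\Phi(v_0)$ on $X$. A solution $y$ of (QVI) is *regular* if $y\ge v_0$ for some strict subsolution $v_0$.

**Lemma 2.3** (Lipschitz continuity). *If $v_0$ is a strict subsolution, then there is an $\varepsilon>0$ with*

$$
\Phi(v_0-\varepsilon)\ge v_0+\varepsilon, \tag{2.1}
$$

*and $M$ is Lipschitz continuous near $w$ in the supremum norm.*

*Proof.* The function $\Phi(v_0)-v_0$ has a positive lower bound, and $\Phi(v_0-1)$ is bounded below. Hence (2.1) follows for small $\varepsilon$ from
$$
\Phi(v_0-\varepsilon)\ge(1-\varepsilon)\Phi(v_0)+\varepsilon\Phi(v_0-1).
$$
For $\|k\|\le\varepsilon$, we obtain $v_0+k\in Z(w+k)$, so $v_0+k\le M(w+k)\le w+k$. The concave functions $M(\cdot)(x)$ are thus uniformly bounded on a ball around $w$. They are therefore uniformly Lipschitz on the ball of half the radius. ∎

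### 2.2. Reduced functions and active sets

For nonnegative measures, we write $\omega\prec\rho$ if $\langle\omega,t\rangle\le\langle\rho,t\rangle$ for all $t\in\mathcal P$. Since $1\in\mathcal P$, the set of all $\omega\prec\rho$ is compact. For a compact set $F\subset X$ and a bounded upper semicontinuous (usc) function $\varphi$ on $F$, the *reduced function* is

$$
R_F\varphi:=\inf\{t\in\mathcal P\mid t\ge\varphi\text{ on }F\}.
$$

It is the limit of a decreasing sequence in $\mathcal P$. Hence every measure that is nonnegative on $\mathcal P$ is nonnegative on $R_F\varphi$.

**Lemma 2.4** (dual formula). *For all $\rho\in\mathcal M_+(X)$,*
$$
\langle\rho,R_F\varphi\rangle=\max\{\langle\omega,\varphi\rangle\mid\omega\in\mathcal M_+(F),\ \omega\prec\rho\}.
$$

*Proof.* The left-hand side equals $N(\varphi):=\inf\{\langle\rho,t\rangle\mid t\in\mathcal P,\ t\ge\varphi\text{ on }F\}$. This proves "$\ge$".

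The functional $N$ is sublinear on $C(F)$ and vanishes on nonpositive functions. If $\varphi$ is continuous, the Hahn–Banach theorem gives a linear functional $\omega\le N$ with equality at $\varphi$. It is a nonnegative measure, and $\omega\prec\rho$.

In general, choose continuous $\varphi_n\downarrow\varphi$ with maximizers $\omega_n$. A cluster point $\omega$ of these satisfies $\langle\omega,\varphi_m\rangle\ge N(\varphi)$ for every $m$. Now let $m\to\infty$. ∎

Let $y$ solve (QVI). We define the slack, the active set, and the supergradients of the obstacle map by

$$
\begin{gathered}
s:=w-y\in\mathcal P,\qquad A:=\{x\in X\mid y(x)=\Phi(y)(x)\},\\
\Gamma:=\{(x,P)\in A\times\mathcal M_+(X)\mid\Phi(v)(x)\le y(x)+\langle P,v-y\rangle\ \ \forall v\in C(X)\}.
\end{gathered}
$$

The set $A$ is compact. For $x\in A$, the fiber $\Gamma(x)$ is the superdifferential of a continuous, nondecreasing, concave function, so it is nonempty and compact. For $v\in\mathrm{LSC}(X)$, we set

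$$
\Phi'v(x):=\min_{P\in\Gamma(x)}\langle P,v\rangle,\qquad x\in A.
$$

If $v$ is continuous, this is the directional derivative of $\Phi(\cdot)(x)$ at $y$.

**Lemma 2.5** (the linearized obstacle map).

(i) *If $v,v'\in C(X)$ and $v<\Phi'v'$ on $A$, then $y+\tau v<\Phi(y+\tau v')$ on $X$ for all small $\tau>0$.*

(ii) *Let $y$ be regular, with $v_0\le y$ and $\varepsilon$ as in (2.1). Set $e:=y-v_0+\varepsilon$ and $\theta:=1-\varepsilon/\|e\|\in[0,1)$. Then*

$$
e\ge\varepsilon,\qquad e+s\in\mathcal P,\qquad\langle P,e\rangle\le e(x)-\varepsilon\le\theta e(x)\quad\forall(x,P)\in\Gamma. \tag{2.2}
$$

*The set $\Gamma$ is compact and metrizable. For $v\in\mathrm{LSC}(X)$, the function $\Phi'v$ is bounded and lsc on $A$, and there is a Borel selection $P_x\in\Gamma(x)$ with $\langle P_x,v\rangle=\Phi'v(x)$.*

*Proof.* (i) By concavity and $\Phi(y)\ge y$, the lsc functions $(\Phi(y+\tau v')-y)/\tau-v$ increase as $\tau\downarrow0$. Their limit is $\Phi'v'-v$ on $A$ and $\infty$ elsewhere. Apply Dini's lemma.

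(ii) We have $e+s=w-v_0+\varepsilon\in\mathcal P$. For $(x,P)\in\Gamma$,
$$
v_0(x)+\varepsilon\le\Phi(v_0-\varepsilon)(x)\le y(x)-\langle P,e\rangle.
$$
This gives (2.2) and $P(X)\le\|e\|/\varepsilon$. The set $\Gamma$ is closed because each $\Phi(v)$ is lsc. The remaining claims are standard properties of partial minimization of the lsc function $(x,P)\mapsto\langle P,v\rangle$ over a compact metrizable set [5, Propositions 7.32 and 7.33]. ∎

For $F\in\{A,X\}$ and $\rho\in\mathcal M_+(X)$, let

$$
\Lambda_F(\rho):=\{\omega\in\mathcal M_+(F)\mid\omega\prec\rho,\ \langle\omega,s\rangle=\langle\rho,s\rangle\}.
$$

The *strongly active set* is the fine support of $s$, that is,
$$
A_s:=\{x\in X\mid\Lambda_X(\delta_x)=\{\delta_x\}\}.
$$
If $y$ is regular, then $e+s\in\mathcal P$ implies

$$
\langle\omega,e\rangle\le\langle\rho,e\rangle\qquad\forall\omega\in\Lambda_X(\rho). \tag{2.3}
$$

**Lemma 2.6** (sweeping onto the active sets). *Let $\rho\in\mathcal M_+(X)$.*

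(i) *The set $\Lambda_A(\rho)$ is nonempty, and $R_As=s$.*

(ii) *Let $F\in\{A,X\}$, and let $\varphi$ be bounded and usc on $F$. As $n\to\infty$, the functions $R_F(\varphi+ns)-ns$ decrease to a bounded usc function $H_F\varphi$, and*
$$
\langle\rho,H_F\varphi\rangle=\max_{\omega\in\Lambda_F(\rho)}\langle\omega,\varphi\rangle.
$$

(iii) *The set $A_s$ is a Borel subset of $A$, and some $\omega\in\Lambda_A(\rho)$ is concentrated on $A_s$.*

*Proof.* (i) Put $\psi:=\min(\Phi(y),w+1)$. Then (QVI) gives $s=R_X(w-\psi)$. By Lemma 2.4, there is an $\omega\prec\rho$ with
$$
\langle\rho,s\rangle=\langle\omega,s\rangle-\langle\omega,\psi-y\rangle.
$$
We have $\langle\omega,s\rangle\le\langle\rho,s\rangle$, and $\psi-y$ is nonnegative with zero set $A$. Hence $\omega\in\Lambda_A(\rho)$. Lemma 2.4 now gives $R_As=s$.

(ii) By Lemma 2.4,
$$
\langle\rho,R_F(\varphi+ns)-ns\rangle=\max\{\langle\omega,\varphi\rangle-n\langle\rho-\omega,s\rangle\mid\omega\in\mathcal M_+(F),\ \omega\prec\rho\}.
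$$
The penalty $\langle\rho-\omega,s\rangle$ is continuous and nonnegative, and its zero set is the nonempty set $\Lambda_F(\rho)$. By compactness and upper semicontinuity, the maxima decrease to the asserted value. They are bounded in modulus by $\|\varphi\|\rho(X)$. Apply this first to Dirac measures, and then use dominated convergence.

(iii) Let $\{t_j\}$ be dense in the unit ball of $\mathcal P$, and put $t_*:=\sum_j2^{-j}t_j$. By the lattice version of the Stone–Weierstrass theorem, $\mathcal P-\mathcal P$ is dense in $C(X)$. Thus $\omega\prec\delta_x$ and $\langle\omega,t_*\rangle=t_*(x)$ imply $\omega=\delta_x$. It follows that $A_s$ is the zero set of the nonnegative usc function $b:=t_*+H_X(-t_*)$. By (i), $A_s\subset A$.

Let $\omega$ minimize $\langle\cdot,t_*\rangle$ on $\Lambda_X(\rho)$. Since $\omega\in\Lambda_X(\omega)\subset\Lambda_X(\rho)$, part (ii) gives $\langle\omega,b\rangle=0$. Hence $\omega$ is concentrated on $A_s$. ∎

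## 3. The linearized problem and its adjoint

Except in Proposition 3.4, $y$ is a regular solution throughout this section. For $k\in C(X)$ and a bounded lsc function $\varphi$ on $A$, we define the solution of the linearized obstacle problem by

$$
D(\varphi,k):=\sup\{v\in C(X)\mid v\in k+ns-\mathcal P\text{ for some }n\in\mathbb N,\ v\le\varphi\text{ on }A\}.
$$

Lemma 2.6(ii) shows that

$$
D(\varphi,k)=k-H_A(k-\varphi),\qquad D(\varphi,k)(x)=k(x)+\min_{\omega\in\Lambda_A(\delta_x)}\langle\omega,\varphi-k\rangle. \tag{3.1}
$$

In particular, $D(\varphi,k)\in\mathrm{LSC}(X)$, and $D(\varphi,k)\le\varphi$ on $A$ with equality on $A_s$. The linearized QVI is

$$
\zeta\in\mathrm{LSC}(X),\qquad\zeta=D(\Phi'\zeta,k). \tag{L}
$$

**Theorem 3.1** (linearization). *Suppose that Assumption 2.1 holds and that $y$ is a regular solution of (QVI). Then $y=M(w)$, and (L) has a unique solution $\zeta_k$ for every $k\in C(X)$. The fixed-point iteration for (L) converges uniformly and geometrically from every starting point in $\mathrm{LSC}(X)$. If $\tau_n\downarrow0$ and $k_n\to k$ in $C(X)$, then*

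$$
\frac{M(w+\tau_nk_n)-M(w)}{\tau_n}\to\zeta_k
$$

*boundedly and at every point of $X$. Finally, $\zeta_k\le\Phi'\zeta_k$ on $A$, with equality on $A_s$.*

*Proof.* *Step 1: unique solvability.* The map $\mathcal T\zeta:=D(\Phi'\zeta,k)$ is a nondecreasing self-map of $\mathrm{LSC}(X)$. By (2.2), (2.3), and (3.1),
$$
\mathcal T(\zeta+ae)\le\mathcal T\zeta+\theta ae\qquad\forall a\ge0.
$$
Thus $\mathcal T$ is a $\theta$-contraction for the complete metric $\|(\zeta-\zeta')/e\|$. This proves the assertions on (L). The last assertion of the theorem follows from (3.1).

*Step 2: upper bound.* Let
$$
\mathcal V_k:=\{v\in C(X)\mid y+\tau v\in Z(w+\tau k)\text{ for some }\tau>0\}.
$$
By convexity, the defining condition persists when $\tau$ is decreased. Hence $\mathcal V_k$ is stable under maxima. The definitions of $Z$ and $\Gamma$ show that each $v\in\mathcal V_k$ satisfies

$$
k+ns-v\in\mathcal P\ \text{ for large }n,\qquad v\le\Phi'v\ \text{ on }A. \tag{3.2}
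$$

Therefore $v\le\mathcal Tv$, and iteration gives $v\le\zeta_k$. Since $\zeta_0=0$, the case $k=0$ proves $M(w)=y$.

*Step 3: lower bound.* For large $a$, (2.2) shows that $v:=k-ae$ satisfies $v<\Phi'v$ on $A$. Also $s+\tau ae\in\mathcal P$ for $\tau\le1/a$. Lemma 2.5(i) thus gives $v\in\mathcal V_k$. Consequently, $\zeta:=\sup\mathcal V_k$ belongs to $\mathrm{LSC}(X)$. It is the increasing limit of $(M(w+\tau k)-y)/\tau$ as $\tau\downarrow0$.

We claim that $\mathcal T\zeta\le\zeta$. Let $v$ be admissible in the supremum that defines $\mathcal T\zeta$, and let $\gamma>0$. The continuous functions
$$
(x,P)\mapsto\langle P,v'\rangle-v(x)+\gamma,\qquad v'\in\mathcal V_k,
$$
form an upward directed family with positive supremum on $\Gamma$. By Dini's lemma, some $v'\in\mathcal V_k$ satisfies $v-\gamma<\Phi'v'$ on $A$.

Put $v'':=\max(v-\gamma,v')$. For small $\tau$, Lemma 2.5(i) gives
$$
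y+\tau v''\le\Phi(y+\tau v')\le\Phi(y+\tau v'').
$$
Moreover, for small $\tau$,
$$
w+\tau k-y-\tau(v-\gamma)=\tau(k+ns-v)+(1-n\tau)s+\tau\gamma\in\mathcal P.
$$
Since $\mathcal P$ is stable under minima, $v''\in\mathcal V_k$. Hence $v-\gamma\le\zeta$, which proves the claim.

Iterating $\mathcal T\zeta\le\zeta$ gives $\zeta_k\le\zeta$, so $\zeta=\zeta_k$. Lemma 2.3 allows us to replace $k$ by $k_n$. ∎

We turn to the adjoint problem. For $\pi\in\mathcal M(\Gamma)$, define $\operatorname{div}\pi\in\mathcal M(X)$ by

$$
\langle\operatorname{div}\pi,v\rangle:=\int_\Gamma\big(v(x)-\langle P,v\rangle\big)\,d\pi(x,P).
$$

By monotone approximation, this formula extends from $C(X)$ to $\mathrm{LSC}(X)$. For $\rho\in\mathcal M_+(X)$, let $\Sigma(\rho)$ be the set of all $\sigma\in\mathcal M(X)$ such that

$$
\sigma=\rho-\operatorname{div}\pi\ \text{ for some }\pi\in\mathcal M_+(\Gamma),\qquad\langle\sigma,t\rangle\ge0\ \ \forall t\in\mathcal P,\qquad\langle\sigma,s\rangle=0. \tag{3.3}
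$$

For (1.1), one should think of $\sigma=-\Delta p$, where $p\ge0$ is the density of optimally controlled particles with source $\rho$, and $\pi$ counts their jumps.

**Theorem 3.2** (adjoint representation). *In the situation of Theorem 3.1, the set $\Sigma(\rho)$ is the superdifferential of $\langle\rho,M(\cdot)\rangle$ at $w$. It is nonempty, convex, and compact, and*
$$
\langle\rho,\zeta_k\rangle=\min_{\sigma\in\Sigma(\rho)}\langle\sigma,k\rangle\qquad\forall k\in C(X).
$$

*Proof.* The function $\langle\rho,M(\cdot)\rangle$ is concave and Lipschitz near $w$, with directional derivative $\langle\rho,\zeta_k\rangle$. It therefore suffices to show that $\sigma\in\Sigma(\rho)$ if and only if

$$
\langle\rho,v\rangle\le\langle\sigma,k\rangle\qquad\forall k\in C(X),\ v\in\mathcal V_k. \tag{3.4}
$$

If $\sigma\in\Sigma(\rho)$, then (3.2) gives $\langle\rho,v\rangle\le\langle\sigma,v\rangle\le\langle\sigma,k\rangle$.

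Conversely, assume (3.4). We have $0\in\mathcal V_k$ for $k\in\mathcal P$ and for $k=-s$. This gives the last two conditions in (3.3).

Define $B\colon C(X)\to C(\Gamma)$ by $Bv(x,P):=\langle P,v\rangle-v(x)$. If $Bv>0$, then $v\in\mathcal V_v$ by Lemma 2.5(i), so $\langle\sigma-\rho,v\rangle\ge0$. Since $B(-e)\ge\varepsilon$, the same holds if $Bv\ge0$. Thus $Bv\mapsto\langle\sigma-\rho,v\rangle$ is a well-defined positive functional on a subspace of $C(\Gamma)$ that contains a strictly positive function. By the Riesz extension theorem, it is represented by some $\pi\in\mathcal M_+(\Gamma)$. This is the first condition in (3.3). ∎

The key to strong stationarity is that $\Sigma(\rho)$ contains elements of two extremal kinds. In the language of impulse control, they correspond to intervening as late as possible and as early as possible.

**Lemma 3.3** (late and early intervention). *Let $\rho\in\mathcal M_+(X)$.*

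(i) *If $v\in\mathrm{LSC}(X)$ and $v=\Phi'v$ on $A_s$, then some $\sigma\in\Sigma(\rho)$ satisfies $\langle\sigma,v\rangle=\langle\rho,v\rangle$. The corresponding $\pi$ can be chosen concentrated over $A_s$.*

(ii) *If $r=R_A\varphi$ satisfies $R_A(r+s)=r+s$, then some $\sigma\in\Sigma(\rho)$ satisfies $\langle\sigma,r\rangle=0$.*

*Proof.* Choose $P_x$ for $v$ as in Lemma 2.5(ii), taking $v=0$ in case (ii). Starting from $\rho_0:=\rho$, choose recursively
$$
\omega_n\in\Lambda_A(\rho_n),\qquad\rho_{n+1}:=\int_AP_x\,d\omega_n(x).
$$
By (2.2) and (2.3), $\langle\rho_{n+1},e\rangle\le\theta\langle\omega_n,e\rangle\le\theta\langle\rho_n,e\rangle$. Both sequences are therefore summable in total variation. Let $\pi$ be the image of $\sum_n\omega_n$ under $x\mapsto(x,P_x)$. Then
$$
\sigma:=\rho-\operatorname{div}\pi=\sum_{n\ge0}(\rho_n-\omega_n)\in\Sigma(\rho).
$$

For (i), use Lemma 2.6(iii) to choose every $\omega_n$ concentrated on $A_s$. Then $\langle\operatorname{div}\pi,v\rangle=0$.

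For (ii), use Lemma 2.4 to choose $\omega_n\prec\rho_n$, carried by $A$, with $\langle\rho_n-\omega_n,r+s\rangle=0$. The contributions of $r$ and $s$ are both nonnegative, so both vanish. Hence $\omega_n\in\Lambda_A(\rho_n)$, and $\langle\sigma,r\rangle=0$. ∎

Section 6.1 of [12] gives a problem with a continuum of solutions whose linearized equation is vacuous. The next result shows that such a degeneracy can sometimes be removed by changing the obstacle map.

**Proposition 3.4** (renormalization of the obstacle map). *Suppose that Assumption 2.1 holds, that $Z(w)$ has a largest element $y$, and that $Z(w)$ contains an interior point $v_0$ of*
$$
\mathcal C:=\{v\in C(X)\mid v\le\Phi(v)\}.
$$
*Then there is a map $\tilde\Phi$ satisfying Assumption 2.1 for which $y$ is a regular solution and whose maximal solution map agrees with $M$ near $w$.*

*Proof.* The set $\mathcal C$ is closed, convex, and stable under maxima. Choose $\varepsilon>0$ so that it contains the closed ball of radius $2\varepsilon$ around $v_0$, and put $b:=\|w-v_0\|+\varepsilon$. Consider the compact set of all triples $(x,a,P)\in X\times[2\varepsilon,2b]\times\mathcal M_+(X)$ with
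$$
P(X)\le b/\varepsilon,\qquad\langle\delta_x-P,v-v_0\rangle\le a\quad\forall v\in\mathcal C.
$$
Let $\tilde\Phi(v)(x)$ be the minimum of $v_0(x)+a+\langle P,v-v_0\rangle$ over the triples with first entry $x$, where $\min\emptyset=\infty$. This map satisfies Assumption 2.1, and $\tilde\Phi(v_0)\ge v_0+2\varepsilon$. Moreover, $\mathcal C\subset\tilde{\mathcal C}:=\{v\mid v\le\tilde\Phi(v)\}$.

We show that the two sets agree on the order interval $[v_0-\varepsilon,v_0+b]$. Let $v\notin\mathcal C$ lie in this interval, and put
$$
F_x(v'):=\sup\{v''(x)\mid v''\in\mathcal C,\ v''\le v'\}.
$$
Since $\mathcal C$ is closed, Dini's lemma gives an $x$ with $F_x(v)<v(x)$. The function $F_x$ is concave, nondecreasing, and bounded near $v$, so it has a supergradient $P_0\ge0$ at $v$. As $F_x(v')=v'(x)$ on $\mathcal C$, the measure $\nu:=\delta_x-P_0$ satisfies
$$
2\varepsilon|\nu|(X)\le a:=\sup_{v'\in\mathcal C}\langle\nu,v'-v_0\rangle<\langle\nu,v-v_0\rangle.
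$$
Since $v-v_0\ge-\varepsilon$, this excludes $\nu\le0$. After rescaling $\nu$ and $a$, we thus have $\nu=\delta_x-P$ with $P\ge0$ and $P(\{x\})=0$. Then
$$
2\varepsilon(1+P(X))\le a<b+\varepsilon P(X).
$$
Hence $(x,a,P)$ is one of our triples, and $v\notin\tilde{\mathcal C}$.

If $\|k\|\le\varepsilon$ and $v\in\tilde{\mathcal C}\cap(w+k-\mathcal P)$, it follows that $\max(v,v_0+k)\in Z(w+k)$. The two maximal solution maps therefore agree near $w$. Finally, if $v\in w-\mathcal P$ and $v\le\tilde\Phi(y)$, then $\max(v,y)$ is a subsolution for $\tilde\Phi$, so $v\le y$. Thus $y$ solves the new problem. It is regular because $v_0\le y$. ∎

In the example of [12], $X$ is a point. After extending $\Phi$ by the identity to the negative axis, one has $\mathcal C=(-\infty,1]$, so the proposition applies.

## 4. Optimality conditions

We now consider the problem

$$
\text{minimize}\quad j(u):=J(M(Gu),u)\quad\text{subject to}\quad u\in U_{\rm ad}.
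$$

**Assumption 4.1** (the control problem). In addition to Assumption 2.1, we require the following.

1. $X_0\subset X$ is closed, and $C_0:=\{k\in C(X)\mid k=0\text{ on }X_0\}$. The map $G\colon\mathcal U\to C_0$ is linear and bounded on a Banach space $\mathcal U$.
2. $U_{\rm ad}\subset\mathcal U$ is convex, $\bar u\in U_{\rm ad}$, and $y$ is a regular solution for $w=G\bar u$. Moreover, $M(Gu)\in C_0$ for all $u$ near $\bar u$.
3. $J\colon C(X)\times\mathcal U\to\mathbb R$ is Fréchet differentiable at $(y,\bar u)$, with partial derivatives $g=g_+-g_-\in\mathcal M(X)$ and $J_u\in\mathcal U^*$.

In particular, $J$ may contain point evaluations of the state. By Theorem 3.1 and dominated convergence,

$$
j'(\bar u;h)=\langle g,\zeta_{Gh}\rangle+J_uh. \tag{4.1}
$$

We call $\bar u$ *Bouligand stationary* if $j'(\bar u;u-\bar u)\ge0$ for all $u\in U_{\rm ad}$. Every local minimizer has this property.

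**Theorem 4.2** (dual form of Bouligand stationarity). *Under Assumption 4.1, $\bar u$ is Bouligand stationary if and only if, for every $\sigma^+\in\Sigma(g_+)$, there is a $\sigma^-\in\Sigma(g_-)$ with*

$$
\langle\sigma^+-\sigma^-,G(u-\bar u)\rangle+J_u(u-\bar u)\ge0\qquad\forall u\in U_{\rm ad}. \tag{4.2}
$$

*Proof.* Denote the left-hand side of (4.2) by $\ell(\sigma^+,\sigma^-,u)$. By (4.1) and Theorem 3.2,
$$
j'(\bar u;u-\bar u)=\min_{\sigma^+}\max_{\sigma^-}\ell(\sigma^+,\sigma^-,u).
$$
Bouligand stationarity thus means that $\inf_u\max_{\sigma^-}\ell\ge0$ for every $\sigma^+$. The function $\ell$ is affine and continuous in each variable, and $\Sigma(g_-)$ is convex and compact. The minimax theorem therefore allows us to interchange the infimum and the maximum. ∎

With control constraints, strong stationarity can fail already for the obstacle problem [19]. To reduce (4.2) to a single system, we need further hypotheses.

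**Assumption 4.3** (ample controls and maximum principle).

1. $\mathbb R_+(U_{\rm ad}-\bar u)$ is dense in $\mathcal U$, and $G\mathcal U$ is dense in $C_0$.
2. For every bounded usc function $\varphi$ on $A$, the function $r:=R_A\varphi$ vanishes on $X_0$ and satisfies $R_A(r+s)=r+s$.

We define the *critical cone*, which need not be convex, by

$$
K:=\{v\in\mathrm{LSC}(X)\mid v=0\text{ on }X_0,\quad v\le\Phi'v\text{ on }A,\quad v=\Phi'v\text{ on }A_s\}.
$$

**Theorem 4.4** (strong stationarity). *Under Assumptions 4.1 and 4.3, $\bar u$ is Bouligand stationary if and only if there are finite signed measures $\sigma,\eta$ on $X\setminus X_0$ such that*

$$
\sigma+\eta=g\ \text{ on }X\setminus X_0,\qquad G^*\sigma+J_u=0, \tag{S1}
$$

$$
\langle\sigma,s\rangle=0,\qquad\langle\sigma,R_A\varphi\rangle\le0\ \text{ for all bounded usc }\varphi\text{ on }A, \tag{S2}
$$

$$
\langle\eta,v\rangle\ge0\qquad\forall v\in K. \tag{S3}
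$$

*In this case, $\sigma$ and $\eta$ are unique. Moreover, $\eta=\operatorname{div}\pi$ on $X\setminus X_0$ for some $\pi\in\mathcal M(\Gamma)$ that is nonpositive over $A\setminus A_s$.*

*Proof.* Let $\bar u$ be Bouligand stationary. By Assumption 4.3(1), every pair satisfying (4.2) has $G^*(\sigma^+-\sigma^-)=-J_u$. Since $G\mathcal U$ is dense in $C_0$, the measure
$$
\sigma:=(\sigma^+-\sigma^-)|_{X\setminus X_0}
$$
is the same for all such pairs. This gives (S1) and uniqueness. It also allows us to choose a different $\sigma^+$ for each test function that vanishes on $X_0$.

Since $s\in C_0$, (3.3) gives $\langle\sigma,s\rangle=0$. Given $r=R_A\varphi$, choose $\sigma^+$ by Lemma 3.3(ii) and $\sigma^-$ by Theorem 4.2. Then $\langle\sigma,r\rangle=-\langle\sigma^-,r\rangle\le0$. This proves (S2).

Given $v\in K$, choose $\sigma^+=g_+-\operatorname{div}\pi^+$ by Lemma 3.3(i), and then $\sigma^-=g_--\operatorname{div}\pi^-$ by Theorem 4.2. We obtain
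$$
\langle\eta,v\rangle=-\langle\operatorname{div}\pi^-,v\rangle=\int_\Gamma\big(\langle P,v\rangle-v(x)\big)\,d\pi^-\ge0.
$$
This proves (S3). The measure $\pi:=\pi^+-\pi^-$ has the asserted properties.

Conversely, assume (S1)–(S3). Let $h\in\mathcal U$, $k:=Gh$, and $\zeta:=\zeta_k$. By Theorem 3.1 and Assumption 4.1(2), $\zeta\in K$. By (L) and (3.1), $k-\zeta$ is the bounded decreasing limit of $R_A(k-\Phi'\zeta+ns)-ns$. Hence (S2) gives $\langle\sigma,k-\zeta\rangle\le0$, and
$$
j'(\bar u;h)=\langle\eta,\zeta\rangle-\langle\sigma,k-\zeta\rangle\ge0.\qquad∎
$$

**Remark 4.5.** Suppose that every fiber $\Gamma(x)$ is a singleton, so that $\Phi'$ is linear. Then $\pi$ can be identified with a measure $\mu$ on $A$. The last assertion of Theorem 4.4 becomes $\eta=\mu-(\Phi')^*\mu$ on $X\setminus X_0$, with $\mu\le0$ on $A\setminus A_s$. This condition implies (S3) and may therefore replace it. We thus recover the form of the systems in [1, 16, 20].

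## 5. Applications and examples

### 5.1. Elliptic and parabolic problems

Let $\Omega\subset\mathbb R^d$ be a bounded open set with Lipschitz boundary. It need not be connected. We treat two cases together, with $q\in[2,\infty)$.

- *Elliptic case:* $Q=\Omega$, $L=-\Delta$, $X_0=\partial\Omega$, and $q>d/2$.
- *Parabolic case:* $Q=(0,T)\times\Omega$, $L$ is the heat operator, $X_0$ is the parabolic boundary, and $q>1+d/2$.

We set $X:=\overline Q$, $\mathcal U:=L^q(Q)$, and
$$
\mathcal P:=\{t\in C(X)\mid t\ge0,\ Lt\ge0\text{ in }\mathcal D'(Q)\}.
$$
Let $G$ be the solution operator of $L$ with zero data on $X_0$. We use the following classical facts.

(a) The cone $\mathcal P$ satisfies Assumption 2.1(1). If $F\subset X$ is compact, $v\in C(X)$, $Lv\le0$ in $Q\setminus F$, and $v\le0$ on $X_0\cup F$, then $v\le0$.

(b) The operator $G\colon L^q(Q)\to C_0$ is bounded and positive. Its range contains all smooth functions that vanish near $X_0$, and is therefore dense.

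(c) If $\varphi$ is smooth and vanishes near $X_0$, then there is a function $\vartheta$ with $0\le\vartheta\le(L\varphi)_+$, $G\vartheta\ge\varphi$, and $\vartheta=0$ on $\{G\vartheta>\varphi\}$.

Fact (c) is the solvability of the obstacle problem together with the Lewy–Stampacchia inequality [10, 18].

**Lemma 5.1** (reduced functions for $L$).

(i) *If $\varphi\in C(X)$ vanishes near $X_0$, then $R_X\varphi\in\mathcal P\cap C_0$ and $LR_X\varphi=0$ in $Q\setminus\operatorname{supp}\varphi$.*

(ii) *Assumption 4.3(2) holds at every solution with $A\cap X_0=\emptyset$.*

*Proof.* (i) For smooth $\varphi$, facts (a) and (c) give $R_X\varphi=G\vartheta$. The map $R_X$ is nonexpansive in the supremum norm because $1\in\mathcal P$. The general case follows by mollification.

(ii) If $A=\emptyset$, then $r=s=0$. Otherwise, the continuous functions
$$
\varphi_n(x):=\max_{a\in A}\big(\varphi(a)-n|x-a|\big)_+
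$$
decrease to $\varphi_+\mathbf 1_A$, and they are supported within distance $\|\varphi\|/n$ of $A$. If $t\in\mathcal P$ majorizes $\varphi$ on $A$ and $\gamma>0$, then Dini's lemma gives $\varphi_n\le t+\gamma$ for large $n$. Hence $r_n:=R_X\varphi_n$ decreases to $r$. By (i), $r$ vanishes on $X_0$.

The same construction gives $s_n\downarrow R_As=s$. Since $r_n+s_n\in\mathcal P$ for large $n$, we obtain $R_A(r+s)\le r+s$.

For the reverse inequality, let $t\in\mathcal P$ satisfy $t\ge r+s$ on $A$, and let $\gamma>0$. By Dini's lemma, there is an $m$ with $r_m+s_m<t+\gamma$ on $A$, and hence on a compact neighborhood $F$ of $A$. For large $n\ge m$, we have $L(r_n+s_n)=0$ in $Q\setminus F$. Fact (a) gives $r+s\le r_n+s_n\le t+\gamma$ on $X$. ∎

We call $\Phi$ *admissible* if it satisfies Assumption 2.1(2) and if the set $\{v'\in Gu-\mathcal P\mid v'\le\Phi(v)\}$ has a largest element whenever $u\in L^q(Q)$, $v\in C(X)$, and $\Phi(v)>0$ on $X_0$.

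The second requirement holds if every $\Phi(v)$ is continuous on $X\setminus X_0$. Indeed, by Lemma 5.1(i), the largest element is then $Gu-R_X\big((Gu-\Phi(v))_+\big)$. The proof of that lemma shows that it is a uniform limit of strong solutions of obstacle problems with regularized obstacles.

Define
$$
U:=\{u\in L^q(Q)\mid\text{there is a strict subsolution }v_0\in C_0\text{ for }w=Gu\}.
$$
This set is convex, and it is open by (2.1). If $\Phi(0)>0$ on $X$, then it contains every nonnegative load.

**Proposition 5.2** (existence of regular solutions). *If $\Phi$ is admissible and $u\in U$, then $M(Gu)$ is a regular solution. It belongs to $C_0$, and its active set does not meet $X_0$.*

*Proof.* Let $w:=Gu$. For continuous $v\in[v_0,w]$, we have $\Phi(v)>0$ on $X_0$. Let $\mathcal Sv$ be the corresponding largest element. The map $\mathcal S$ is nondecreasing and concave, and it maps $[v_0,w]$ into itself. For small $\gamma\in(0,1)$, strictness gives $\mathcal Sv_0\ge(1-\gamma)v_0+\gamma w$. With $b_n:=(1-\gamma)^n$, induction yields
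$$
\mathcal S^nv_0\ge(1-b_n)\mathcal S^nw+b_nv_0.
$$
Therefore $0\le\mathcal S^nw-\mathcal S^nv_0\le b_n(w-v_0)$. The increasing sequence $\mathcal S^nv_0$ and the decreasing sequence $\mathcal S^nw$ converge uniformly to the same $y\in[v_0,w]$. They also enclose $\mathcal Sy$, so $y=\mathcal Sy$.

Thus $y\in C_0$ is a regular solution, and $y=M(w)$ by Theorem 3.1. On $X_0$, we have $\Phi(y)>0=y$. ∎

Combining these results with fact (b), we obtain the following.

**Corollary 5.3** (elliptic and parabolic QVIs). *Let $\Phi$ be admissible, let $U_{\rm ad}$ be convex, let $\bar u\in U\cap U_{\rm ad}$, and let $J$ satisfy Assumption 4.1(3). Then Theorems 3.1, 3.2, and 4.2 apply at $\bar u$. If $\mathbb R_+(U_{\rm ad}-\bar u)$ is dense in $L^q(Q)$, then Theorem 4.4 applies as well.*

Here (S1) says that $p:=-J_u\in L^{q'}(Q)$ is the very weak solution of the adjoint equation $L^*p=g-\eta$.

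One admissible map, in both cases, is the thermoforming-type map $\Phi(v)=\psi+G(\beta(v))$, where $\psi\in C(X)$ is positive and $\beta\colon\mathbb R\to\mathbb R$ is nondecreasing and concave with $\beta(0)\ge0$. No bound on the slope of $\beta$ is needed.

Another is the impulse operator (5.1) below, applied at each fixed time, if $\Omega$ is convex and $c_0$ is continuous. It is lsc by compactness. For upper semicontinuity at $x\in\Omega$, move a minimizer $z\ge x$ slightly toward a point $x+\gamma(1,\dots,1)\in\Omega$ with $\gamma>0$. The new target is admissible from all points near $x$.

### 5.2. The impulse control problem

We now consider the elliptic case with $\kappa>0$ and an arbitrary measurable $c_0\colon\mathbb R^d\to[0,\infty)$. Define
$$
c(\xi):=\kappa+\sup_{\gamma>0}\ \operatorname*{ess\,inf}_{\xi'\ge0,\ |\xi'-\xi|<\gamma}c_0(\xi').
$$
This function is lsc, and it equals $\infty$ outside the closed orthant. It satisfies $c\le\kappa+c_0$ a.e. in the orthant. We set

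$$
\Phi(v)(x):=\min_{z\in\overline\Omega}\big(c(z-x)+v(z)\big). \tag{5.1}
$$

This map satisfies Assumption 2.1(2), and $\Phi(0)\ge\kappa$.

**Lemma 5.4** (agreement with the variational formulation). *For $v\in C(\overline\Omega)$, we have $\Phi(v)=\Theta(v)$ a.e. in $\Omega$. The map $\Phi$ is admissible. The largest element in the definition of admissibility is the $H_0^1(\Omega)$-solution of the obstacle problem with load $u$ and upper obstacle $\Theta(v)$.*

*Proof.* Put $\psi:=\Phi(v)$. Since $v$ is continuous and $\Omega$ is open, the definition of $c$ gives
$$
\Theta(v)(x)=\inf_{z\in\Omega}\big(c(z-x)+v(z)\big),\qquad x\in\Omega.
$$
Hence $\psi\le\Theta(v)<\infty$ in $\Omega$. Let $x\in\Omega$, and let $z$ be a minimizer in (5.1). For all small $b$ with $z+b\in\Omega$,

$$
\Theta(v)(x+b)\le\psi(x)+v(z+b)-v(z). \tag{5.2}
$$

As $\Omega$ is Lipschitz, these $b$ have positive lower density at zero. Thus $\Theta(v)=\psi$ at every point of approximate continuity of $\Theta(v)$, and therefore a.e.

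Now let $\psi>0$ on $\partial\Omega$ and $w:=Gu$. For a large constant $a$, we have $w-aG1\le\psi$. The obstacle problem therefore has a unique solution $\hat y\in H_0^1(\Omega)$. The comparison principle [18] gives $w-aG1\le\hat y\le w$.

We claim that

$$
v'\in w-\mathcal P,\quad v'\le\psi\qquad\Longrightarrow\qquad v'\le\hat y\ \text{ a.e.} \tag{5.3}
$$

Such a $v'$ belongs to $H^1_{\rm loc}(\Omega)$, and $\chi:=(v'-\gamma-\hat y)_+$ has compact support for $\gamma>0$. Test the variational inequality with $\hat y+\chi$, and test $-\Delta v'\le u$ with $\chi$. This gives $\chi=0$ and proves (5.3).

The function $t:=w-\hat y$ has a bounded superharmonic representative, which we extend by zero to $\partial\Omega$. Every point of $\Omega$ is a Lebesgue point of this representative. It is the increasing pointwise limit of the Dirichlet resolvents $t_n:=n(n-\Delta)^{-1}t\in\mathcal P$.

Since $\hat y\le\Theta(v)$ a.e., (5.2) yields $w-t\le\psi$ everywhere. Given $\gamma>0$, Dini's lemma shows that $w-t_n-\gamma\le\psi$ for large $n$. By (5.3), we get $t_n\le t\le t_n+\gamma$, first a.e. and then everywhere. Hence $t\in\mathcal P$, and $\hat y$ is the required largest element. ∎

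Thus $y=M(Gu)$ solves (1.1) for every $u\in U$, and $U$ is an open neighborhood of $L^q_+(\Omega)$. For $u\in L^\infty_+(\Omega)$, this $y$ is the unique nonnegative solution studied in [12, Theorem 6.6].

Fix $\bar u\in U$, and let $y:=M(G\bar u)$. Define the multiplier and the set of optimal impulses by
$$
\lambda:=\bar u+\Delta y\ge0,\qquad E:=\{(x,z)\in\overline\Omega\times\overline\Omega\mid y(x)=c(z-x)+y(z)\}.
$$
The slack $s$ is the Green potential of $\lambda$, and $A$ is the projection of $E$ onto the first factor.

The fiber $\Gamma(x)$ consists of the probability measures on $E(x):=\{z\mid(x,z)\in E\}$. These clearly belong to $\Gamma(x)$. Conversely, let $P\in\Gamma(x)$. Testing with $y\pm1$ gives $P(X)=1$. Testing with $y-b$, where $b$ is continuous and $0\le b\le c(\cdot-x)+y-y(x)$, gives $\langle P,b\rangle=0$. So $P$ is carried by $E(x)$. Consequently,

$$
\Phi'v(x)=\min_{z\in E(x)}v(z). \tag{5.4}
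$$

We call a compact set $F\subset\overline\Omega$ a *trap* if it has the following two properties.

- No optimal impulse enters $F$ from outside: if $(x,z)\in E$ and $z\in F$, then $x\in F$.
- No forced impulse has to leave $F$: if $x\in F\cap A_s$, then $E(x)\cap F\ne\emptyset$.

Below, "q.e." means outside a polar set. For $d=1$, only the empty set is polar.

**Theorem 5.5** (linearization and strong stationarity for impulse control). *Let $\Omega$ be a bounded open Lipschitz set, let $\kappa>0$, and let $c_0\colon\mathbb R^d\to[0,\infty)$ be measurable. Let $q\in[2,\infty)$ satisfy $q>d/2$, and let $\bar u\in U$.*

(i) *For $h\in L^q(\Omega)$, the pointwise directional derivative of $u\mapsto M(Gu)$ at $\bar u$ is the unique $\zeta\in\mathrm{LSC}(\overline\Omega)$ that equals the supremum of all $v\in C(\overline\Omega)$ with*
$$
v\le0\text{ on }\partial\Omega,\qquad-\Delta v\le h+n\lambda\text{ for some }n\in\mathbb N,\qquad v(x)\le\zeta(z)\ \ \forall(x,z)\in E.
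$$

(ii) *Let $J$ satisfy Assumption 4.1(3). Let $U_{\rm ad}\ni\bar u$ be convex, with $\mathbb R_+(U_{\rm ad}-\bar u)$ dense in $L^q(\Omega)$. Then $\bar u$ is Bouligand stationary if and only if there is a finite signed measure $\eta$ on $\Omega$ such that the Green potential $p$ of $g|_\Omega-\eta$ satisfies*

$$
-\Delta p+\eta=g\ \text{ in }\Omega,\qquad p+J_u=0, \tag{5.5a}
$$

$$
p\le0\ \text{ q.e. on }A,\qquad\int p\,d\lambda=0, \tag{5.5b}
$$

$$
(g-\eta)(N)\le0\quad\text{for all compact polar sets }N\subset A, \tag{5.5c}
$$

$$
\eta(F)\le0\ \text{ for all traps }F\subset\Omega,\qquad\eta(\Omega\setminus F)\ge0\ \text{ for all traps }F\supset\partial\Omega. \tag{5.5d}
$$

*Proof.* Part (i) follows from Theorem 3.1, (5.4), and the maximum principle. For (ii), we translate the system of Theorem 4.4, using classical potential theory [3]. Condition (S1) is (5.5a), and Fubini's theorem gives $\langle\sigma,s\rangle=\int p\,d\lambda$.

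Assume (S2). Let $N\subset A$ be compact and polar. By the construction in Lemma 5.1(ii), $R_A\mathbf 1_N$ is bounded, harmonic in $\Omega\setminus N$, and tends to zero at $\partial\Omega$. Polar sets are removable for bounded harmonic functions, so $R_A\mathbf 1_N=\mathbf 1_N$. This gives (5.5c).

Suppose that $A\cap\{p>0\}$ is not polar. It then has a compact subset carrying a nonzero measure $\vartheta\ge0$ with continuous Green potential $G\vartheta$. Fact (a) gives $R_AG\vartheta=G\vartheta$. Hence
$$
0<\int p\,d\vartheta=\langle\sigma,G\vartheta\rangle\le0,
$$
a contradiction. This proves (5.5b).

Conversely, assume (5.5b) and (5.5c), and let $r=R_A\varphi$. This function is harmonic in $\Omega\setminus A$ and is a decreasing limit of elements of $\mathcal P\cap C_0$. By the fundamental convergence theorem, its lsc regularization $\hat r\le r$ is superharmonic and differs from $r$ only on a polar subset of $A$. Moreover, $\hat r=G\vartheta$ for a measure $\vartheta\ge0$ on $A$. This measure does not charge polar sets, because its potential is bounded. Therefore
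$$
\langle\sigma,r\rangle=\int p\,d\vartheta+\int(r-\hat r)\,d\sigma\le0,
$$
where the second integral is nonpositive by (5.5c) and inner regularity. This proves (S2).

It remains to treat (S3). By (5.4), $-\mathbf 1_F\in K$ for every trap $F\subset\Omega$, and $1-\mathbf 1_F\in K$ for every trap $F\supset\partial\Omega$. Thus (S3) implies (5.5d).

Conversely, every sublevel set $\{v\le a\}$ of a function $v\in K$ is a trap. It lies in $\Omega$ if $a<0$, and it contains $\partial\Omega$ if $a\ge0$. Hence (5.5d) gives
$$
\langle\eta,v\rangle=\int_0^\infty\eta(\{v>a\})\,da-\int_{-\infty}^0\eta(\{v\le a\})\,da\ge0.\qquad∎
$$

Conditions (5.5a) and (5.5b) have the same form as in the system of Mignot and Puel. Condition (5.5c) has no counterpart there, since $-\Delta p\in H^{-1}(\Omega)$ in that setting. Condition (5.5d) replaces their sign condition on the multiplier and allows for ties between optimal impulses.

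**Corollary 5.6** (semilinear problems). *Let $\Omega$, $\kappa$, $c_0$, and $q$ be as in Theorem 5.5, and let $f\in C^1(\mathbb R)$. Suppose that $(y,\bar u)$, with $y\ge0$, is a local minimizer of $J$ among the pairs in $C_0\times L^q(\Omega)$ that solve (1.1) with $-\Delta y+f(y)$ in place of $-\Delta y$. Let $J$ satisfy Assumption 4.1(3). Then (5.5) holds with $\lambda=\bar u+\Delta y-f(y)$ and with the adjoint equation*
$$
-\Delta p+f'(y)p+\eta=g.
$$

*Proof.* By Lemma 5.4, $y$ solves (QVI) for the load $\tilde u:=\bar u-f(y)$, and $A\subset\Omega$. Choose $a$ such that $\ell(x):=a-\sum_ix_i$ is positive on $\overline\Omega$. Then choose $n$ such that $t:=\min(\ell,nG1)\in\mathcal P\cap C_0$ equals $\ell$ on $A$.

For $(x,z)\in E$, we have $z\ge x$ and $z\ne x$, so $t(z)\le\ell(z)<t(x)$. By Lemma 2.5(i), $y-\tau t$ is a strict subsolution for small $\tau$. Thus $\tilde u\in U$ and $y=M(G\tilde u)$.

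It follows that $\tilde u$ is an unconstrained local minimizer for the objective $\tilde J(y,u):=J(y,u+f(y))$. Its partial derivatives are $g+f'(y)J_u$ and $J_u$. Apply Theorem 5.5(ii). ∎

### 5.3. A counterexample

Following [12], let $\Psi(v,u)$ be the solution of the obstacle problem with load $u$ and obstacle $\Theta(\max(-\kappa,v))$. This map acts on equivalence classes $v\in L^2(\Omega)$. The linearized equation considered there is

$$
\zeta=\Psi'((y,u);(\zeta,h))\quad\text{a.e. in }\Omega. \tag{5.6}
$$

**Proposition 5.7** (failure of the linearization in Lebesgue and Sobolev spaces). *There is an instance of (1.1) on a union of four intervals, with $\kappa=1$, a Lipschitz cost $c_0$, a bounded load $u\ge2$, and a bounded direction $h$, for which the directional derivative does not solve (5.6). In this instance, the $H_0^1(\Omega)$-norms of the difference quotients tend to infinity.*

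*Proof.* Let $a:=1/\sqrt2$ and $c_0(\xi):=7\operatorname{dist}(\xi,\{10,40\})$. Let $\Omega$ be the union of the following intervals, and define $y$ and $\zeta$ on their closures by the table.

| Interval | $y(x)$ | $\zeta(x)$ |
|---|---|---|
| $I_1=(-1,1)$ | $3(1-x^2)$ | $\lvert x\rvert-1$ |
| $I_2=(9,11)$ | $2(1-(x-10)^2)$ | $-\mathbf 1_{\{10\}}(x)$ |
| $I_3=(19,21)$ | $1-(x-20)^2$ | $-y(x)$ |
| $I_4=(50-a,50+a)$ | $1-2(x-50)^2$ | $0$ |

The extension of $y$ by zero is $6$-Lipschitz and takes values in $[0,3]$. Let $x\le z$ lie in $\overline\Omega$. If $z-x$ has distance at least one from $\{10,40\}$, the impulse costs at least $8$. Otherwise $z-x=\xi+b$ with $|b|<1$, and either $\xi=10$ and $x\in\overline{I_1}\cup\overline{I_2}$, or $\xi=40$ and $x\in\overline{I_2}$. In these cases,
$$
y(x)-y(z)\le y(x)-y(x+\xi)+6|b|\le1+6|b|\le c(z-x).
$$
Equality holds throughout exactly when $b=0$ and $y(x)-y(x+\xi)=1$. With $I:=[10-a,10+a]$, we obtain $y\le\Phi(y)$ and
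$$
E=\{(0,10),(10,20)\}\cup\{(x,x+40)\mid x\in I\},\qquad A=\{0\}\cup I.
$$
Hence $y$ solves (1.1) for $u:=-y''+\mathbf 1_I\ge2$, with $\lambda=\mathbf 1_I$. It is regular, with $v_0=0$.

Let $h:=-2\cdot\mathbf 1_{I_3}$. By (5.4), $\Phi'\zeta=-1$ at $0$ and $10$, and $\Phi'\zeta=0$ elsewhere on $A$. We evaluate the supremum in Theorem 5.5(i) on each interval.

On $I_1$, it is the largest convex function that is nonpositive at the endpoints and at most $-1$ at zero. This is $|x|-1$. On $I_2$, every admissible function is nonpositive and at most $-1$ at $10$. Arbitrarily narrow smooth dips of depth one at $10$ are admissible, because $n$ is arbitrary. The supremum is therefore $-\mathbf 1_{\{10\}}$. On $I_3$ and $I_4$, it is $Gh$. Thus $\zeta$ solves (L) and is the directional derivative.

The difference quotients converge pointwise to the discontinuous function $\zeta$. By the Arzelà–Ascoli theorem, no sequence of them with $\tau\downarrow0$ is bounded in $H_0^1(\Omega)$.

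Finally, let $0<\tau\le1$. Then $y+\tau\zeta$ is nonnegative and equals $y$ a.e. in $I_2$. Impulses from $I_1$ to points outside $I_2$ cost at least $8$. Hence $\Theta(y+\tau\zeta)\ge y$ on $I_1$. The obstacle problem decouples over the four intervals, and $-y''=u+\tau h$ on $I_1$. Therefore $\Psi(y+\tau\zeta,u+\tau h)=y$ on $I_1$. The right-hand side of (5.6) vanishes there, whereas $\zeta<0$. ∎

The semicontinuity hypothesis in the second part of [12, Theorem 5.4] therefore cannot be dropped, even for (1.1). The equation (5.6) loses the single value $\zeta(10)$, and this value determines the derivative on all of $I_1$.

## References

[1] A. Alphonse, M. Hintermüller, and C. N. Rautenberg, *Optimal control and directional differentiability for elliptic quasi-variational inequalities*, Set-Valued Var. Anal., 30 (2022); arXiv:2008.13586.

[2] A. Alphonse, M. Hintermüller, C. N. Rautenberg, and G. Wachsmuth, *Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control*, arXiv:2312.13879.

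[3] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, 2001.

[4] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasi-Variational Inequalities*, Gauthier-Villars, 1984.

[5] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, Academic Press, 1978.

[6] C. Bertucci, *Fokker–Planck equations of jumping particles and mean field games of impulse control*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 37 (2020); arXiv:1803.06126.

[7] J. Bliedtner and W. Hansen, *Potential Theory: An Analytic and Probabilistic Approach to Balayage*, Springer, 1986.

[8] S. Blomeyer and C. Christof, *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979.

[9] M. Brokate and C. Christof, *Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality*, arXiv:2205.01196.

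[10] P. Charrier and G. M. Troianiello, *On strong solutions to parabolic unilateral problems with obstacle dependent on time*, J. Math. Anal. Appl., 65 (1978).

[11] C. Christof, *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim., 57 (2019), pp. 192–218.

[12] C. Christof and G. Wachsmuth, *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, arXiv:2105.05895.

[13] V. F. Demyanov and A. M. Rubinov, *Constructive Nonsmooth Analysis*, Peter Lang, 1995.

[14] B. Hanouzet and J.-L. Joly, *Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite*, C. R. Acad. Sci. Paris Sér. A, 286 (1978).

[15] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

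[16] F. Mignot and J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

[17] A. Piunovskiy and Y. Zhang, *Linear programming approach to optimal impulse control problems with functional constraints*, arXiv:1910.01098.

[18] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, 1987.

[19] G. Wachsmuth, *Strong stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Optim., 24 (2014).

[20] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calc. Var. PDE, 59 (2020), Art. 82.
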